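\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Euw}{E_{\mathrm{uw}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\begin{frontmatter}

\title{On the entropy cost of reducing the mean squared error\\ in weighted least-squares spline approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maximum entropy weighted least squares makes a spline fit robust by prescribing a mean squared error $r$ times smaller than that of ordinary least squares, and choosing the most evenly spread weights that achieve it. We ask how much of the data this can force the method to give up. For scalar data, the optimal weights always retain an effective fraction of at least $1/\sqrt r$, whatever the data and the spline space. The worst-case fraction is asymptotic to $\sqrt{\pi e/(6r)}$, and we find it in closed form for $r\le 4/3$. The sharp asymptotic law is also obtained for vector-valued data.

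The worst-case fraction is also an exact computational threshold. In a general linear model it can be approached in polynomial time, but exceeding it is NP-hard, even when almost all the data can be fitted exactly. Local support removes this barrier: for bivariate splines of fixed degree, the global maximum of the entropy admits a polynomial-time approximation scheme.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec_intro}
Spline surfaces are commonly fitted to data by Ordinary Least Squares (OLS), and a few anomalous points can spoil the result. Robust methods respond by discounting part of the data. The fit to the remaining points improves, but it rests on less information.

Maximum Entropy Weighted Least Squares (MEWLS) makes this exchange explicit. The user selects a reduction factor $r>1$, and the method seeks the weights of largest entropy $H$ for which the weighted Mean Squared Error (MSE) is $r$ times smaller than that of OLS. It was developed for polynomials and spline curves in \cite{GI,BGIR}. Amodio, Brugnano and Iavernaro \cite{ABI} extended it to bivariate splines, proved local solvability for $r$ near $1$, and used factors from $2$ to $1000$ in their experiments.

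Here we ask what a given reduction factor can cost. Weights of entropy $H$ are as spread out as uniform weights on $e^H$ points, so $e^H/m$ is the effective fraction of the $m$ data points that is retained. \emph{How small can this fraction be at the optimum?} Denote its infimum over all data in $\RR^s$ by $\kappa_s(r)$. For scalar data we prove that
\[
\max\left\{\frac1{\sqrt r},\ \sqrt{\frac{\pi e}{6(r+e)}}\right\}\le\kappa_1(r)\le\sqrt{\frac{\pi e}{6r}},
\]
and that data taking two values equally often are exactly the worst case for $r\le4/3$. Since the problem is not convex, we also ask how much entropy can be found efficiently. Unless $\mathrm P=\mathrm{NP}$, the threshold of approximability of $e^H$ is exactly $\kappa_1(r)$ for general linear models, whereas for spline surfaces every ratio below $1$ is achievable.

The closest inequalities come from information theory. Shannon's Gaussian upper bound on the rate-distortion function (see \cite{GS}) writes a distribution as a mixture whose components have, \emph{on average}, a variance $r$ times smaller and an entropy loss of at most $\frac s2\log r$. Eldan's decomposition theorem \cite{El,EM} gives matrix bounds of the same averaged kind. These statements do not supply one weight vector satisfying both bounds, which is what MEWLS needs. We obtain such a vector with no loss in the bound, and then find the sharp asymptotic constant. The perturbation in the proof of Theorem~\ref{th_mono} is one step of Eldan's stochastic localization, used here inside a maximum principle. The number $\pi e/6$ is familiar from scalar quantization \cite{GP}, where it also compares a uniform and a Gaussian distribution.

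A related method is tilted empirical risk minimization \cite{LBSS}, which fixes the Lagrange multiplier instead of the error. Hardness of approximation is known for other robust criteria, such as Tukey and trimmed regression \cite{CWW,PSZ}. We know of no earlier approximation threshold for the entropy criterion. Our reduction starts from a theorem of Guruswami and Raghavendra \cite{GR}. Our approximation scheme combines the shifting technique \cite{HM,Ba} with volume sampling \cite{DW}.

We formulate the question in Section~\ref{sec_form} and answer it in Section~\ref{sec_results}. Section~\ref{sec_comp} treats its computational side. Section~\ref{sec_examples} works out some examples, and Section~\ref{sec_concl} records what remains open.

\section{The retained fraction in maximum entropy spline approximation}
\label{sec_form}
Let $S(u,v)=\sum_{i,j}P_{ij}b_i(u)b_j(v)$ be a tensor-product B-spline surface of degree $d$ in each variable, with control points $P_{ij}\in\RR^s$. The data are $(u_k,v_k,Q_k)$, $k=1,\dots,m$, and sites may be repeated. As in \cite{ABI}, $\cB$ is the collocation matrix, and the rows of $\cP$ and $\cQ$ are the control points and the data values. The residual $R_k$ is the $k$th row of $\cQ-\cB\cP$.

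Since B-splines sum to one, the range of $\cB$ contains $(1,\dots,1)^\top$. We call any matrix with this property a \emph{linear model}. In such a model a fit can be translated by any vector of $\RR^s$. The \emph{constant model} is $\cB=(1,\dots,1)^\top$.

Let $\Delta$ be the closed simplex of weights and $H(w)=-\sum_kw_k\log w_k$, with $0\log0=0$. Writing $E$ for the prescribed MSE (denoted $\overline{E^2}$ in \cite{ABI}), the MEWLS problem is
\begin{equation}
\label{prob}
\mbox{maximize } H(w) \mbox{ over } w\in\Delta \mbox{ and } \cP,\qquad \mbox{subject to }\sum_kw_k\|R_k\|^2=E.
\end{equation}
With $\cW=\mathrm{diag}(w)$, its Lagrange conditions read
\begin{equation}
\label{sys}
\cB^\top\cW\cB\,\cP=\cB^\top\cW\cQ,\qquad \sum_kw_k\|R_k\|^2=E,\qquad
w_k=\frac{e^{-\mu\|R_k\|^2}}{\sum_je^{-\mu\|R_j\|^2}}.
\end{equation}
We call weights of the last form \emph{exponential}. They are the equality case of Gibbs' inequality
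\begin{equation}
\label{gibbs}
H(w)\le\log\sum_ke^{-\mu\|R_k\|^2}+\mu\sum_kw_k\|R_k\|^2 ,\qquad w\in\Delta .
\end{equation}

To eliminate the control points, put
\[
V(w)=\min_{\cP}\sum_kw_k\|R_k\|^2,\qquad \Euw=V(1/m,\dots,1/m).
\]
The function $V$ is continuous on $\Delta$. Indeed, it is a minimum of linear functions, hence upper semicontinuous, and $V(w')\ge(1-\delta)V(w)$ whenever $w'\ge(1-\delta)w$. A translation can raise the error to any larger value, so $w$ is feasible for \eqref{prob} exactly when $V(w)\le E$. The optimal value and the \emph{retained fraction} are therefore
\[
H^*(E)=\max\{H(w):V(w)\le E\},\qquad \rho(r)=\frac1m\exp H^*(\Euw/r).
\]
The maximum exists because $V$ vanishes at the vertices of $\Delta$. We define $\kappa_s(r)$ as the infimum of $\rho(r)$ over all $m$, all linear models and all data in $\RR^s$.

Replace the data by their OLS residuals and the model by the constant one. This preserves $\Euw$ and cannot decrease $V$, so the retained fraction $\rho_0$ of the new problem satisfies
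\begin{equation}
\label{const}
\rho(r)\ge\rho_0(r)\ge\kappa_s(r).
\end{equation}
Thus $\kappa_s(r)$ is already the infimum for the constant model. It is also the infimum for any fixed spline space, which reduces to the constant model when all sites coincide.

Below, $\log^+x=\max\{\log x,0\}$, $h(p)=H(p,1-p)$, and $w(A)=\sum_{k\in A}w_k$.

\section{Theoretical results}
\label{sec_results}
We first show that excess error can always be traded for entropy at a universal rate.

\begin{theorem}
\label{th_mono}
For every linear model, all data in $\RR^s$ and every $E>0$:
\begin{itemize}
\item[(a)] each $w\in\Delta$ satisfies $H^*(E)\ge H(w)-\frac s2\log^+(V(w)/E)$;
\item[(b)] $E^{-s/2}\exp H^*(E)$ is nonincreasing in $E$, and in particular $\rho(r)\ge r^{-s/2}$;
\item[(c)] the residuals of any fit satisfy
\[
H^*(E)\ge\min_{0\le\mu\le s/(2E)}g(\mu),\qquad g(\mu)=\log\sum_ke^{-\mu\|R_k\|^2}+\mu E;
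\]
\item[(d)] if $E<\Euw$ and a solution of \eqref{sys} is a global maximizer of \eqref{prob}, then $0\le2\mu E\le s$.
\end{itemize}
\end{theorem}

\begin{proof}
For (a) we may assume $V(w)>E$. Fix $\alpha>s/2$, and let $\bar w$ maximize $\Phi=H-\alpha\log V$ on the compact set $\{V\ge E\}$. We claim that $\bar V:=V(\bar w)$ equals $E$.

Suppose that $\bar V>E$, and take a fit attaining $\bar V$. Optimality under translations gives $\sum_k\bar w_kR_k=0$. For a suitable coordinate direction, the components $z_k$ of the residuals satisfy $\sigma^2:=\sum_k\bar w_kz_k^2\ge\bar V/s$. For small $\delta>0$, the two vectors
\[
w_k^\pm=\bar w_k(1\pm\delta z_k)
\]
lie in $\Delta$ and satisfy $V(w^\pm)>E$. The mean of $z$ under $w^\pm$ is $\pm\delta\sigma^2$. Translating the fit by this amount gives $V(w^\pm)\le\sum_kw_k^\pm\|R_k\|^2-\delta^2\sigma^4$. Averaging these bounds and expanding the entropy, we get
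\[
\frac{V(w^+)+V(w^-)}2\le\bar V-\delta^2\sigma^4,\qquad
\frac{H(w^+)+H(w^-)}2=H(\bar w)-\frac{\delta^2\sigma^2}2+O(\delta^4).
\]
By concavity of the logarithm,
\[
\frac{\Phi(w^+)+\Phi(w^-)}2-\Phi(\bar w)\ge\delta^2\sigma^2\left(\frac{\alpha\sigma^2}{\bar V}-\frac12\right)+O(\delta^4),
\]
which is positive for small $\delta$. This contradiction proves the claim. The inequality $\Phi(\bar w)\ge\Phi(w)$ now yields $H^*(E)\ge H(\bar w)\ge H(w)-\alpha\log(V(w)/E)$, and we let $\alpha\downarrow s/2$.

Property (b) follows by applying (a) to optimal weights for a larger value of $E$.

For (c), let $\mu$ attain the minimum. Let $w$ be the corresponding exponential weights and put $E'=\sum_kw_k\|R_k\|^2\ge V(w)$. Then $g'(\mu)=E-E'$ and $H(w)=g(\mu)+\mu(E'-E)$. If $E'<E$ then $\mu=0$, and if $E'>E$ then $\mu=s/(2E)$. In all cases $\mu(E'-E)\ge\frac s2\log^+(E'/E)$, so (a) gives $H^*(E)\ge g(\mu)$.

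In (d), the norms $\|R_k\|$ are not all equal, since otherwise $E\ge\Euw$. Hence $g$ is strictly convex on $\RR$, with $g'(\mu)=0$ and $g(\mu)=H^*(E)$. A value of $\mu$ outside $[0,s/(2E)]$ would contradict (c).
\end{proof}

To describe the worst case we use the quantities
\[
c_s=\Gamma\Big(1+\frac s2\Big)\Big(\frac{2e}{s+2}\Big)^{s/2},\qquad
\varphi(t)=(1+t)^{-(1+t)/2}(1-t)^{-(1-t)/2}.
\]
In particular, $c_1=\sqrt{\pi e/6}$ and $c_2=e/2$.

\begin{theorem}
\label{th_sharp}
Let $r>1$ and $t=\sqrt{1-1/r}$. Then:
\begin{itemize}
\item[(a)] $c_s(r+e)^{-s/2}\le\kappa_s(r)\le c_sr^{-s/2}$, so that the nondecreasing function $r^{s/2}\kappa_s(r)$ tends to $c_s$;
\item[(b)] $\kappa_1(r)\le\varphi(t)$, with equality for $r\le4/3$.
\end{itemize}
\end{theorem}

\begin{proof}
We begin with the lower bound in (a). Scale the data so that $\Euw=1$, take the OLS residuals, and put $Z(y)=\frac1m\sum_ke^{-\mu\|R_k-y\|^2}$. Then $(\mu/\pi)^{s/2}Z$ is a probability density on $\RR^s$ with second moment $1+s/(2\mu)$. Among densities with a given upper bound, the second moment is smallest for the uniform density on a centered ball. Hence a density with second moment $m_2$ has supremum at least
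\begin{equation}
\label{ball}
\Gamma\Big(1+\frac s2\Big)\Big(\frac{s}{\pi(s+2)m_2}\Big)^{s/2}.
\end{equation}
With $\mu=sr/(2e)$, this gives a point $y$ such that $Z(y)\ge c_s(r+e)^{-s/2}$. Translate the fit by $y$, and let $w$ be its exponential weights and $E'$ its weighted error. Since $x/e\ge\log^+x$,
\[
H(w)=\log(mZ(y))+\frac s2\,\frac{rE'}e\ge\log(mZ(y))+\frac s2\log^+(rE').
\]
Theorem~\ref{th_mono}(a) yields $\rho(r)\ge Z(y)$.

For the upper bound, fix any spline space and any finite set of sites. Place the same values $y_1,\dots,y_q$ at every site. By \eqref{gibbs},
\[
\rho(r)\le e^{\mu\Euw/r}\max_y\frac1q\sum_je^{-\mu\|y_j-y\|^2},\qquad \Euw\le\frac1q\sum_j\|y_j\|^2.
\]
Let the $y_j$ become equidistributed in the centered ball of second moment $1$, whose density is \eqref{ball} with $m_2=1$. The Gaussian functions involved are uniformly Lipschitz, so the averages converge uniformly in $y$. Their limit is at most $(\pi/\mu)^{s/2}$ times that density. The choice $\mu=sr/2$ gives $\limsup\rho(r)\le c_sr^{-s/2}$.

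We turn to (b). For the constant model with data $\pm1$, the weights $(1\pm\tau)/2$ give $V=1-\tau^2$. Hence $\rho(r)=\varphi(t)$, which proves the inequality.

Now let $r\le4/3$. By \eqref{const}, it suffices to treat the constant model with data $y_k$ of mean $0$ and variance $1$, so that $E=1-t^2$. Write a real number as $y=\sigma(1+z)$, with $\sigma=\pm1$ and $z\ge-1$, and define an odd function by $f(0)=0$ and
\[
f(y)=\sigma(1-\omega z^2)\quad(y\ne0),\qquad
\omega=\begin{cases}7/8,&z\le0,\\ 9/16,&z>0.\end{cases}
\]
After changing the sign of all data if necessary, we have $\sum_kf(y_k)\ge0$. Let $0<\mu\le1/(2E)$ and $\theta=2\mu t$. Then $t\le1/2$ and $\theta\le\mu\le2/3$. Put
\[
\gamma_1=\theta\cosh\theta-2\mu\sinh\theta,\qquad \gamma_2=\mu(t\sinh\theta-\cosh\theta),\qquad \lambda=\sinh\theta-\gamma_1 .
\]
From $1\le\theta\coth\theta\le1+\theta^2/3$ we get $16/9\le\lambda/(\mu\sinh\theta)\le2$. We claim that
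\begin{equation}
\label{minor}
e^{-\mu(y^2-1)+\theta y}\ge\cosh\theta+\gamma_1y+\gamma_2(y^2-1)+\lambda f(y),\qquad y\in\RR.
\end{equation}
Averaging \eqref{minor} over the data shows that the function $g$ of the constant fit $t$ satisfies
\[
g(\mu)-\log m=\log\Big(\frac1m\sum_ke^{-\mu(y_k^2-1)+\theta y_k}\Big)-\theta t\ge\log\cosh\theta-\theta t\ge\log\varphi(t).
\]
The last step follows by minimizing over $\theta$. Theorem~\ref{th_mono}(c) then gives $\rho(r)\ge\varphi(t)$.

It remains to verify \eqref{minor}. Set
\[
A=2(1-\sigma t)+z,\qquad x=\mu zA,\qquad \psi(x)=e^{-x}-1+x\ge0,\qquad \beta=\frac{\omega\lambda}{\mu\sinh\theta}.
\]
The left-hand side of \eqref{minor} is $e^{\sigma\theta}e^{-x}$, and direct expansion gives
\[
\cosh\theta+\gamma_1y+\gamma_2(y^2-1)+\lambda\sigma=e^{\sigma\theta}\big(1-2\mu(1-\sigma t)z\big)+\gamma_2z^2.
\]
Since $\mu e^{\sigma\theta}+\gamma_2=\mu(\sigma+t)\sinh\theta$, for $y\neq0$ the claim is equivalent to
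\begin{equation}
\label{psi}
\psi(x)\ge\mu z^2\,T\,e^{-\sigma\theta}\sinh\theta,\qquad T=t+\sigma(1-\beta).
\end{equation}

Suppose first that $z>0$, so that $1\le\beta\le9/8$. From $e^{-x}\ge(2-x)/(2+x)$ we obtain
\[
\psi(x)\ge\frac{x^2}{2+x}=\frac{\mu^2z^2}{2/A^2+\mu z/A}\ge\frac{\mu^2z^2}{\max\{2/(A-z)^2,\mu\}},
\]
where we used $2/A^2\le(1-z/A)\cdot2/(A-z)^2$.
\begin{itemize}
\item[-] If $\sigma=1$, then $\psi(x)\ge\mu^2z^2/2$, while $T\le1/2$ and $e^{-\theta}\sinh\theta\le\mu$.
\item[-] If $\sigma=-1$, then $\psi(x)\ge3\mu^2z^2/2$, while $T\le5/8$ and $e^\theta\sinh\theta\le2.1\,\mu$.
\end{itemize}
In both cases \eqref{psi} holds.

Suppose next that $z\le0$, so that $14/9\le\beta\le7/4$. If $\sigma=1$, then $T<0$ and \eqref{psi} is trivial. If $\sigma=-1$, then $T\le5/4$ and $A=(1+2t)+(1+z)\ge4t$. Consequently $|x|\ge2\theta|z|$ and
\[
A^2\ge(1+2t)^2\Big(1+\frac{1+z}2\Big)^2\ge8t\,(2+z)\ge8t\,e^{2\theta(1+z)/3}.
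\]
Jensen's inequality gives
\[
\psi(x)=x^2\int_0^1(1-\tau)e^{\tau|x|}\,d\tau\ge\frac{x^2}2e^{|x|/3}\ge2\mu\theta z^2e^{2\theta/3}.
\]
This implies \eqref{psi}, because $e^{\theta/3}\sinh\theta\le1.35\,\theta<\frac85\theta$ for $\theta\le2/3$. Finally, \eqref{minor} at $y=0$ is the average of its two one-sided limits.
\end{proof}

\section{Computational aspects}
\label{sec_comp}
In this section all inputs are rational, $s$ is fixed, and running time is measured in bit operations. To \emph{solve \eqref{prob} within $\varepsilon$} means to find $w\in\Delta$ with $V(w)\le E$ and $H(w)\ge H^*(E)-\varepsilon$. Both of our algorithms rest on the following special case.

\begin{lemma}
\label{lem_block}
Fix $n_0$ and $\varepsilon>0$. For block diagonal linear models with at most $n_0$ columns per block, problem \eqref{prob} can be solved within $\varepsilon$ in polynomial time.
\end{lemma}

\begin{proof}
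Fix a small rational $\delta\in(0,1/2)$. We discretize first the fits and then the weights.

An \emph{elemental fit} of a block is obtained by choosing a nonsingular square submatrix (possibly empty), interpolating the data in its rows with its columns, and setting the other coefficients to zero. A \emph{candidate} is an average of $\lceil n_0/\delta\rceil$ elemental fits, with repetitions allowed. Each block has polynomially many candidates.

We use the following result of \cite{DW}. In a least-squares problem with $n$ independent columns, interpolate $n$ rows drawn with probability proportional to their squared determinant. Then the interpolant is an unbiased estimate of the least-squares solution, and its expected squared error is at most $n+1$ times the minimum. By Pythagoras' theorem, averaging $j$ independent copies lowers this factor to $1+n/j$. Apply this in each coordinate, to the rows multiplied by $\sqrt{w_k}$ and a maximal independent set of columns of the scaled block. Row scaling does not change an interpolant. Hence for every $w$, some choice of one candidate per block has weighted error at most $(1+\delta)V(w)$.

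Let $w$ be optimal for the level $E(1-\delta)/(1+\delta)$. By Theorem~\ref{th_mono}(b), $H(w)\ge H^*(E)-O(\delta)$. Choose an integer $N\ge3$, polynomial in $m$, with $m\log N\le\delta N$. Put $\nu_k=\lfloor Nw_k\rfloor$ and $K=\sum_k\nu_k\in[(1-\delta)N,N]$. Then $\nu/K\le w/(1-\delta)$, so suitable candidates have error at most $E$ for the weights $\nu/K$. Moreover, summing over the support of $w$,
\[
H(\nu/K)\ge\log(1-\delta)+\sum_k\frac{\nu_k}N\log\frac1{w_k}\ge\log(1-\delta)+H(w)-\frac{m\log N}N ,
\]
because $0\le w_k-\nu_k/N\le\min\{w_k,1/N\}$. Thus $H(\nu/K)\ge H^*(E)-O(\delta)$.

An equally good integer vector can be found by dynamic programming. For all integers $K\le N$ and $\Lambda\le N\log_2N+m$, tabulate the minimum of $\sum_k\nu_k\|R_k\|^2$ over all choices of candidates and all nonnegative integer vectors with
\[
\sum_k\nu_k=K,\qquad\sum_k\lceil\nu_k\log_2\nu_k\rceil=\Lambda.
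\]
All three sums are additive. To process a block, we insert its points one at a time for each candidate, and then take the entrywise minimum over the candidates. This takes polynomial time. Among the entries with $K\ge(1-\delta)N$ and value at most $KE$, return one maximizing $\log K-(\Lambda/K)\log2$. This score differs from $H(\nu/K)$ by at most $m/K\le2\delta$, so the total loss is $O(\delta)$.
\end{proof}

The hardness proofs use a standard fact. Consider a linear system with integer coefficients and right-hand sides in $n$ unknowns, with coefficients bounded by $a\ge1$, and put $M=(n+1)!\,a^n$. Then
\begin{equation}
\label{gap}
\mbox{a subsystem that can be satisfied with all errors smaller than $1/M$ is consistent.}
\end{equation}
Indeed, for an inconsistent subsystem, Cramer's rule gives integer multipliers of total modulus at most $M$ that cancel the unknowns and leave a nonzero integer on the right.

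\begin{theorem}
\label{th_hard}
Fix a rational $r>1$ and a sufficiently small $\varepsilon>0$. For general linear models with $s=1$ and $E=\Euw/r$:
\begin{itemize}
\item[(a)] feasible weights with $e^{H(w)}\ge(\kappa_1(r)-\varepsilon)m$ can be found in polynomial time;
\item[(b)] it is NP-hard to distinguish instances in which some fit interpolates at least $(1-\varepsilon)m$ points, so that $\rho(r)\ge1-\varepsilon$, from instances with $\rho(r)\le\kappa_1(r)+\varepsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), apply Lemma~\ref{lem_block} to the OLS residuals and the constant model, and use \eqref{const}.

For (b), choose data $y_1,\dots,y_q$ for the constant model whose retained fraction $e^{-D_0}$ is smaller than $\kappa_1(r)+\varepsilon/2$. By compactness of $\Delta$, this fraction is upper semicontinuous in the data, so we may take them rational. Denote their variance by $rE_0$. For a probability vector $p$ of length $n$, write $\cD(p)=\log n-H(p)$. By the definition of $D_0$,
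\begin{equation}
\label{D0}
\mathrm{Var}_p(y)\le E_0\quad\Longrightarrow\quad\cD(p)\ge D_0 .
\end{equation}

By \cite{GR}, for every fixed integer $L>2$ it is NP-hard to distinguish the following two cases for an integer system $a_j^\top x=\beta_j$, $j=1,\dots,J$:
\begin{itemize}
\item[(i)] some $x$ satisfies at least a fraction $1-1/L$ of the equations;
\item[(ii)] no real $x$ satisfies more than a fraction $1/L$.
\end{itemize}
Given such a system, take $M$ as in \eqref{gap}. Create $m=qJL$ points indexed by $(k,j,l)$, $1\le l\le L$, with data value $y_k$ and fitted value
\[
c+x_0y_k+\xi_{jl},\qquad\xi_{jl}=2^lM(a_j^\top x-\beta_jx_0).
\]
This is a linear model of polynomial size with parameters $(c,x_0,x)$. Taking $x_0=0$ and $x=0$ shows that $\Euw/r\le E_0$. In case (i), the choice $c=0$, $x_0=1$ interpolates a fraction $1-1/L$ of the points.

In case (ii), let $w$ be optimal and take a fit with weighted error at most $E_0$. We show that $\cD(w)\ge D_0-o(1)$, where $o(1)$ refers to $L\to\infty$ and is uniform over all systems. A large fixed $L$ then completes the proof. We may assume $\cD(w)\le D_0$. If a set $F$ contains at most $\vartheta m$ points, $\vartheta<1$, then $H(w)\le\log2+\log m+w(F)\log\vartheta$, and so
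\begin{equation}
\label{small}
w(F)\le\frac{D_0+\log2}{\log(1/\vartheta)} .
\end{equation}

Let $A$ be the set of points with $|\xi_{jl}|\ge1/L$. Fix $(k,j)$ and consider the points of $A$ whose residual has modulus at most $L$. Their values $\xi_{jl}$ lie in an interval of length $2L$ and double when $l$ increases by one. There are thus at most $1+\log_2(2L^2+1)$ of them, out of $L$. By \eqref{small}, all such points together have weight $o(1)$. The points with a residual of modulus larger than $L$ have weight at most $E_0/L^2$. Therefore $\tau:=w(A)=o(1)$.

Suppose that $|x_0|\ge1/L$. Every point outside $A$ then has $|a_j^\top(x/x_0)-\beta_j|<1/M$. By \eqref{gap} and (ii), there are at most $m/L$ such points. Now \eqref{small} gives $1-\tau=o(1)$, which is impossible for large $L$.

Hence $|x_0|<1/L$, and outside $A$ the residuals equal $y_k-c+O(1/L)$. Condition $w$ on the complement of $A$, and let $p$ be the resulting distribution of $k$. Then
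\[
\sqrt{\mathrm{Var}_p(y)}\le\sqrt{E_0/(1-\tau)}+O(1/L).
\]
Since $p$ ranges over a fixed compact simplex, \eqref{D0} implies $\cD(p)\ge D_0-o(1)$. Finally,
\[
H(w)\le h(\tau)+\tau\log m+(1-\tau)\big(H(p)+\log(JL)\big),
\]
that is, $\cD(w)\ge(1-\tau)\cD(p)-h(\tau)\ge D_0-o(1)$.
\end{proof}

Unless $\mathrm P=\mathrm{NP}$, no efficient method for general linear models has a better worst-case guarantee than translating the OLS fit and reweighting. For splines one can do much better. In the next theorem, the knots, the number of control points and the value $E>0$ are all part of the input.

\begin{theorem}
\label{th_ptas}
For tensor-product spline surfaces:
\begin{itemize}
\item[(a)] for every fixed degree $d$ and $\varepsilon>0$, problem \eqref{prob} can be solved within $\varepsilon$ in polynomial time;
\item[(b)] unless $\mathrm P=\mathrm{NP}$, the running time cannot also be polynomial in $1/\varepsilon$, even for $d=s=1$.
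\end{itemize}
\end{theorem}

\begin{proof}
For each site $k$ there are indices $(i_k,j_k)$ such that $S(u_k,v_k)$ involves only the $P_{ij}$ with $i_k-d\le i\le i_k$ and $j_k-d\le j\le j_k$. Fix an integer $\ell>d$. For an offset $o\in\{0,\dots,\ell-1\}^2$, keep the points of
\[
A_o=\{k:\ (i_k-o_1)\bmod\ell\ge d,\ \ (j_k-o_2)\bmod\ell\ge d\}.
\]
Tile the array of control points by $\ell\times\ell$ squares with a corner at $o$. Each point of $A_o$ involves only one square. The problem restricted to $A_o$ is therefore covered by Lemma~\ref{lem_block} with $n_0=\ell^2$. Call its optimal value $H_o^*$. Its feasible weights, extended by zero, are feasible for the whole problem.

Each point is kept by a fraction $p=(1-d/\ell)^2$ of the offsets. Let $w$ be optimal for the whole problem and put $\tau_o=w(A_o)$, so that the mean of $\tau_o$ is $p$. If $\tau_o>0$, the weights $w_k/\tau_o$ on $A_o$ have $V\le E/\tau_o$. Theorem~\ref{th_mono}(a), applied to the restricted problem, gives
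\[
\tau_oH_o^*\ge-\sum_{k\in A_o}w_k\log w_k+\Big(1+\frac s2\Big)\tau_o\log\tau_o .
\]
Averaging over the offsets and using the convexity of $x\log x$, we obtain
\[
\max_oH_o^*\ge H^*(E)+(s+2)\log(1-d/\ell).
\]
Choose $\ell$ so that this loss is at most $\varepsilon/2$, solve each nonempty restricted problem within $\varepsilon/2$, and return the best weights. This proves (a).

For (b), recall that computing the independence number $\alpha(G)$ is NP-hard for planar graphs of maximum degree three \cite{GJ}. Such a graph can be drawn in polynomial time on a grid of polynomial size, with its edges as internally disjoint grid paths \cite{TT}. Use this grid as the knot grid of a bilinear spline, whose control points are its values at the nodes. Place the following data:
\begin{itemize}
\item[-] at each node, four copies of $0$ and four copies of $1$, and one more copy of $1$ at each vertex of $G$;
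\item[-] at the midpoint of the first segment of each path, the values $0$ and $1/2$;
\item[-] at the midpoint of every other segment of a path, the values $0$ and $1$.
\end{itemize}
Let $K$ be the largest number of points interpolated by one spline. Changing a control point outside $\{0,1\}$ to $0$ gains four points and loses at most four, so binary control points attain $K$. For these, a first segment contributes one point unless both its ends are $1$. Any other segment contributes one point exactly when its ends agree. A path joining two vertices of value $1$ therefore loses at least one point. Every other path loses none if its interior nodes copy the value of its last vertex. It follows that $K=K_0+\alpha(G)$, where $K_0$ is four times the number of nodes plus the number of path segments.

Apply \eqref{gap} to the integer system $2S(u_k,v_k)=2Q_k$, and set $E=1/(4M^2m^4)$. For any spline, at most $K$ points have $|R_k|<1/(2M)$. If the weighted error is at most $E$, the other points have weight $\tau\le m^{-4}$, so that $H(w)\le\log K+h(\tau)+\tau\log m$. Since $H^*(E)\ge\log K$, a solution within $\varepsilon=m^{-2}$ has $e^{H(w)}=K+O(1/m)$. For large $m$ this determines $K$, and hence $\alpha(G)$.
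\end{proof}

\section{Illustrative examples}
\label{sec_examples}
All examples have scalar data and are evaluated from explicit formulas.

\subsection{The cost of commonly used reduction factors}
Table~\ref{tab} combines Theorems~\ref{th_mono}(b) and~\ref{th_sharp}. Its last four factors are among those used in \cite{ABI}. Halving the MSE never costs more than $28.4\%$ of the effective sample size, and for $r=500$ the worst case is determined to within $0.3\%$.

\begin{table}[h]
\centering
\begin{tabular}{r|ccccc}
$r$ & $4/3$ & $2$ & $5$ & $50$ & $500$\\
\hline
lower bound & $0.8773$ & $0.716$ & $0.453$ & $0.164$ & $0.0532$\\
upper bound & $0.8774$ & $0.759$ & $0.534$ & $0.169$ & $0.0534$\\
\hline
\end{tabular}
\caption{Bounds on $\kappa_1(r)$. The first value is exactly $2\cdot3^{-3/4}$.}
\label{tab}
\end{table}

Theorem~\ref{th_mono}(d) also limits which points can be declared outliers. At a globally optimal solution of \eqref{sys}, $w_k/w_{\max}\ge\exp(-R_k^2/(2E))$. The rule $w_k<w_{\max}/10$ of \cite{ABI} can thus flag only points with $|R_k|>2.14\sqrt E$.

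\subsection{Recognizing solutions that are not optimal}
The test $2\mu E\le1$ uses only quantities already computed when solving \eqref{sys}, and it is not implied by local optimality. Take the constant model with data $0,0,1$ and $E=3/16<\Euw=2/9$. Here $V(w)=w_3(1-w_3)$, so the feasible weights have $w_3\le1/4$ or $w_3\ge3/4$. The vector $(1/8,1/8,3/4)$ is the unique maximizer on the second component, hence a strict local maximizer. It solves \eqref{sys} with $\mu=2\log6$, and the test rejects it because $2\mu E>1.34$.

Continuation from OLS, as used in \cite{ABI}, can also miss the guaranteed entropy. Choose $q$ sites for which $\cB$ has full column rank. Put the values $\pm1$ at each site and an additional value $0$ at one of them, so that $m=2q+1$ and $\Euw=2q/m$. For every $0<E\le\Euw$, system \eqref{sys} is solved by $S=0$, with weight $1-E$ on the additional point, weight $E/(2q)$ on each other point, and $\mu=\log(2q(1-E)/E)$. This branch is the analytic continuation of the unique local one in \cite[Theorem~1]{ABI}. Along it,
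\[
e^{H}=e^{h(E)}(2q)^E\le2m^{1/r}.
\]
For $r=2$ and $m=101575$, the size of the painting detail restored in \cite{ABI}, the branch retains fewer than $638$ effective points, whereas the optimum retains more than $72000$. The example relies on exact symmetry. The test again detects the failure, since $2\mu E\approx11.5$.

\section{Conclusions}
\label{sec_concl}
Reducing the MSE by a factor $r$ costs the optimal MEWLS weights at most $\frac s2\log r$ in entropy, and the worst-case cost is $\frac s2\log r-\log c_s+O(1/r)$. For scalar data, two-level residuals are the worst for $r\le4/3$, and uniformly distributed residuals are asymptotically the worst for large $r$. The worst-case retained fraction is the exact limit of efficient approximation in general linear models, while the local support of B-splines permits arbitrarily good approximation.

We have not determined $\kappa_1(r)$ exactly for $r>4/3$. The two-level formula must eventually fail, since it never drops below $1/2$, and the first value of $r$ at which it does so is unknown. The scheme of Theorem~\ref{th_ptas} has a very large exponent and is not meant for practical use. It would be useful to know whether its shifted blocks can be combined with the Gauss--Seidel iteration of \cite{ABI} to give a fast method with a comparable guarantee.

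\end{document}
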